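\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title[Short proofs for misclassified DID]{Short Identification Proofs for Difference-in-Differences with a Misclassified Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives short proofs of the two principal results of Denteh and K\'edagni on difference-in-differences (DID) with a misclassified treatment. Their theorem partially identifies the latent outcome distributions from data sources that are exogenous given the misclassification indicator and differ in their error rates. We obtain it from one identity, which holds because an affine function with two roots is zero. No system of mixture equations is set up or solved. Their decomposition of the DID estimand, under parallel trends in the observed treatment, takes one equation. Under exogeneity, relevance, and parallel trends within each misclassification stratum, the identity also gives the sharp identified set for the average treatment effect on the treated. This last result assumes that the data are the distributions in each period, that these vary across sources, and that counterfactual outcomes may take any real value.
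\end{abstract}

\maketitle

\noindent{\footnotesize \textbf{Keywords}: Difference-in-differences, misclassification, finite mixtures, completeness, partial identification.

\noindent\textbf{JEL subject classification}: C14, C21, C36.}

\section{Introduction}

A difference-in-differences (DID) design compares outcome changes in a treated group with those in a control group. When some units are recorded in the wrong group, this comparison need not recover the average treatment effect on the treated (ATT), or even its sign. \citet{DK}, henceforth DK, establish two principal results about this problem.\footnote{References to DK are to the version dated May 1, 2026.} Their Proposition~1, which they call their main theoretical result, writes the DID estimand as a weighted difference of two subgroup effects. Their Theorem~1 describes what can be learned from several data sources with different error rates.

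In this paper, we prove both results under DK's assumptions. The proofs use only elementary properties of conditional expectation and invoke no outside result.

We make three contributions. First, we simplify the proof of the theorem, which assumes exogeneity and relevance of the data source. The existing argument expands each observed distribution as a mixture, subtracts the expansions for two sources, and substitutes back to recover each component. It then treats the weights separately. We rescale the misclassification indicator so that it has mean zero in one source and mean one in another. If $V$ is the rescaled indicator and $F_{s_0},F_{s_1}$ are the outcome distributions in these sources, then the outcome distribution given the indicator and the source is
\[
(1-V)F_{s_0}+VF_{s_1}.
\]
This takes three sentences to check. The two values of $V$ give the two latent distributions, and its conditional mean gives the weights.

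Second, we prove the decomposition, which assumes parallel trends in the observed treatment. Taking the time difference first reduces the proof to one equation that covers both arms.

Finally, we apply the identity to the outcome and the observed treatment together. This replaces DK's four unknown scalars, two per arm, by two. With parallel trends within strata and the conditions on the data in Section~\ref{sec:pool}, we obtain the sharp identified set for the ATT. This extension is not used in the two proofs above.

Our work draws on the literatures on mixtures and on DID. The two-parameter description of a binary mixture with an excluded variable, including its sharpness, is due to \citet{HKS}. DK follow that paper and \citet{Kedagni}. The most compact earlier derivation we know is within the proof of Theorem~1 of \citet{JHS}, which also subtracts and substitutes back. Our verification is the binary case of the completeness argument for instrumental variables \citep{NP}. All these proofs are elementary and rest on the same rank condition. The saving is that one verification replaces the separate derivations. For the decomposition, we claim only a shorter presentation of a standard idea. The outcome equation we start from is equation~(7) of \citet{NN}, and \citet{dCDH} obtain an analogous weighted difference in fuzzy designs. \citet{AGL} study misclassification under staggered adoption.

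Section~\ref{sec:frame} sets out the model and the decomposition. Section~\ref{sec:sources} states the theorem and its extension, Section~\ref{sec:example} gives an example, and Section~\ref{sec:concl} concludes. The Appendix contains all proofs.

\section{Analytical Framework}\label{sec:frame}

There are two periods, $t\in\{0,1\}$. Let $D^*\in\{0,1\}$ be the true treatment, $\varepsilon\in\{0,1\}$ the misclassification indicator, and $Y_t(0),Y_t(1)$ the real-valued potential outcomes. The observed outcomes and treatment are
\begin{equation}\label{eq:model}
Y_t=Y_t(D^*),\qquad D=|D^*-\varepsilon|.
\end{equation}
As in DK, the model includes no anticipation, $Y_0(1)=Y_0(0)$, and the requirement that $\Pp(D=1)$ and $\Pp(D^*=1)$ lie in $(0,1)$. Potential outcomes are taken to be integrable in results about their means. Define
\begin{align*}
ATT&\equiv\E[Y_1(1)-Y_1(0)\mid D^*=1],\\
ATT_{\varepsilon=\ell}&\equiv\E[Y_1(1)-Y_1(0)\mid D^*=1,\varepsilon=\ell],\\
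\theta_{DID}&\equiv\E[Y_1-Y_0\mid D=1]-\E[Y_1-Y_0\mid D=0].
\end{align*}
A subgroup effect that is multiplied by a zero probability contributes zero.

\subsection{The DID Estimand with Unrestricted Errors}

The first result places no restriction on the dependence between $\varepsilon$ and the treatment effect.

\begin{assumption}[Parallel trends in the observed treatment]\label{ass:pt}
$\E[Y_1(0)-Y_0(0)\mid D=d]$ does not depend on $d$.
\end{assumption}

\begin{proposition}[DK, Proposition 1]\label{prop:did}
In model \eqref{eq:model}, Assumption~\ref{ass:pt} implies
\[
\theta_{DID}=ATT_{\varepsilon=0}\,\Pp(\varepsilon=0\mid D=1)-ATT_{\varepsilon=1}\,\Pp(\varepsilon=1\mid D=0).
\]
\end{proposition}

Proposition~\ref{prop:did} records where the treated units are found. Those classified correctly are in the arm that is added, and the others are in the arm that is subtracted.

\section{Bounding the treatment effect using several data sources}\label{sec:sources}

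Let $S$ denote the data source, with finite support $\mathcal S$. Each cell $\{D=d,S=s\}$ has positive probability, so that $\alpha^d(s)\equiv\Pp(\varepsilon=1\mid D=d,S=s)$ is defined. The following conditions are DK's Assumptions 7 and 8.

\begin{assumption}[Exogeneity of the source]\label{ass:exo}
The source has no effect on the potential outcomes or the true treatment, and $S\indep(Y_t(0),Y_t(1),D^*)\mid\varepsilon$ for each $t$.
\end{assumption}

\begin{assumption}[Relevance]\label{ass:rel}
For each $d$, the function $\alpha^d$ is not constant.
\end{assumption}

Assumption~\ref{ass:rel} gives each cell $\{D=d,\varepsilon=\ell\}$ positive probability. Both results of this section come from the next lemma, which holds on any probability space.

\begin{lemma}\label{lem:key}
Let $\varepsilon\in\{0,1\}$, and let $X$ be a random vector with $X\indep S\mid\varepsilon$. Write $F_s$ for the distribution of $X$ given $S=s$, and $e(s)\equiv\E[\varepsilon\mid S=s]$. If $e(s_0)\neq e(s_1)$, then the distribution of $X$ given $(\varepsilon,S)$ is
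\[
(1-V)F_{s_0}+VF_{s_1},\qquad\text{where } V\equiv\frac{\varepsilon-e(s_0)}{e(s_1)-e(s_0)}.
\]
\end{lemma}

\subsection{Identification within a Treatment Arm}

Fix a period $t$ and an arm $d$, and choose $s_0,s_1$ with $\alpha^d(s_0)\neq\alpha^d(s_1)$. We suppress $t$ and $d$ in the following notation.

\begin{notation}
Let $F_s$ be the distribution of $Y_t$ given $(D=d,S=s)$, and $f_s$ its density with respect to a common dominating measure. Let $G_\ell$ be the distribution of $Y_t(d^*)$ given $(\varepsilon=\ell,D^*=d^*)$, where $d^*=|d-\ell|$.\footnote{In DK's notation, $(G_0,G_1)$ is $(F^1_t(\cdot\mid0,1),F^0_t(\cdot\mid1,0))$ when $d=1$, and $(F^0_t(\cdot\mid0,0),F^1_t(\cdot\mid1,1))$ when $d=0$.} Set
\[
\theta\equiv\frac1{\alpha(s_1)-\alpha(s_0)},\qquad
\eta\equiv\theta\alpha(s_0),\qquad
\Lambda(s)\equiv\theta\alpha(s)-\eta,
\]
and let $L(v)\equiv F_{s_0}+v(F_{s_1}-F_{s_0})$ for $v\in\mathbb R$.
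\end{notation}

\begin{theorem}[DK, Theorem 1]\label{thm:main}
In model \eqref{eq:model}, let Assumptions~\ref{ass:exo} and~\ref{ass:rel} hold.
\begin{enumerate}[(i)]
\item The latent distributions and the error rates are
\begin{equation}\label{eq:id}
G_0=L(-\eta),\qquad G_1=L(\theta-\eta),\qquad \alpha(s)=\frac{\eta+\Lambda(s)}{\theta}.
\end{equation}
Moreover, $F_s=L(\Lambda(s))$. If $F_{s_0}(A)\neq F_{s_1}(A)$ for some Borel set $A$, then $\Lambda$ is identified by
\[
\Lambda(s)=\frac{F_s(A)-F_{s_0}(A)}{F_{s_1}(A)-F_{s_0}(A)}.
\]
Otherwise, $G_0=G_1=F_s$ for all $s$.
\item For almost all $y$ and all $s$, the pair $(\eta,\theta)$ satisfies
\begin{align}
f_{s_0}(y)-\eta\,[f_{s_1}(y)-f_{s_0}(y)]&\geq0,\label{eq:c1}\\
f_{s_0}(y)+(\theta-\eta)[f_{s_1}(y)-f_{s_0}(y)]&\geq0,\label{eq:c2}\\
0\leq(\eta+\Lambda(s))/\theta&\leq1.\label{eq:c3}
\end{align}
\item Conversely, hold $L$ and $\Lambda$ fixed. Any pair $(\eta',\theta')$ with $\theta'\neq0$ that satisfies \eqref{eq:c1}--\eqref{eq:c3} defines through \eqref{eq:id} probability distributions $G_0',G_1'$ and weights $\alpha'(s)\in[0,1]$ such that $F_s=(1-\alpha'(s))G_0'+\alpha'(s)G_1'$ for all $s$.
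\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} covers both arms and allows continuous, discrete, or mixed outcomes. Part (iii) makes explicit that the constraints exhaust the information in the mixture for the given arm and period. The dominating measure may be the distribution of $Y_t$ itself. In that case $f_s(y)=\Pp(D=d,S=s\mid Y_t=y)/\Pp(D=d,S=s)$, and \eqref{eq:c1}--\eqref{eq:c2} are already in the conditional moment form that DK use for inference.

\subsection{Combining the Two Treatment Arms}\label{sec:pool}

To pass from distributions to treatment effects, we add DK's Assumption 9.

\begin{assumption}[Parallel trends within strata]\label{ass:strata}
For each $\ell$, $\E[Y_1(0)-Y_0(0)\mid\varepsilon=\ell,D^*=d^*]$ does not depend on $d^*$.
\end{assumption}

In this subsection, the data are the distributions of $(Y_0,D,S)$ and $(Y_1,D,S)$, as with repeated cross sections, and counterfactual outcomes may take any real value.\footnote{With panel data or support restrictions, the set in Proposition~\ref{prop:sharp} still contains the true value, but we do not claim that it is sharp.} Let $P_{t,s}$ be the distribution of $(Y_t,D)$ given $S=s$. For two sources $s_0,s_1$, define
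\[
M_t(v)\equiv(1-v)P_{t,s_0}+vP_{t,s_1},
\]
and let $\pi(v)$ be the mass that $M_t(v)$ gives to $\{D=1\}$, which is the same in both periods. Let $I$ be the interval on which $M_0(v)$ and $M_1(v)$ are nonnegative measures and $0<\pi(v)<1$. For $v\in I$, let $\delta(v)$ be the DID estimand computed from $M_0(v)$ and $M_1(v)$. All these objects are determined by the data. With $p\equiv\Pp(\varepsilon=1\mid D^*=1)$, iterated expectations give
\begin{equation}\label{eq:att}
ATT=(1-p)ATT_{\varepsilon=0}+p\,ATT_{\varepsilon=1}.
\end{equation}

\begin{proposition}\label{prop:sharp}
In the setting of this subsection, let model \eqref{eq:model} and Assumptions~\ref{ass:exo}--\ref{ass:strata} hold, and suppose that $P_{t,s_0}\neq P_{t,s_1}$ for some $t$. For each $s$ there is a unique $\lambda(s)$ with $P_{t,s}=M_t(\lambda(s))$ in both periods. The sharp identified set for $(ATT_{\varepsilon=0},ATT_{\varepsilon=1},p)$ consists of the triples
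\begin{equation}\label{eq:triple}
\left(\delta(v_0),\ -\delta(v_1),\ \frac{\bar e\,(1-\pi(v_1))}{\bar e\,(1-\pi(v_1))+(1-\bar e)\,\pi(v_0)}\right),
\qquad \bar e\equiv\frac{\E[\lambda(S)]-v_0}{v_1-v_0},
\end{equation}
where $v_0,v_1\in I$ are in either order and every $\lambda(s)$ lies weakly between them. The sharp identified set for the ATT is the image of this set under \eqref{eq:att}.
\end{proposition}

Proposition~\ref{prop:sharp} displays the usual label switching of mixture models. Exchanging $v_0$ and $v_1$ sends $(ATT_{\varepsilon=0},ATT_{\varepsilon=1})$ to $(-ATT_{\varepsilon=1},-ATT_{\varepsilon=0})$. Data consistent with two positive subgroup effects are therefore also consistent with two negative ones. Knowing that $s_0$ has the lower error rate amounts to $v_0<v_1$ and rules out this exchange.

\section{Numerical Illustration}\label{sec:example}

Consider two equally likely sources, each with half of its units in each arm. Let $Y_0=0$ and $Y_1\in\{0,1\}$, with the following values of $\Pp(Y_1=1\mid D,S)$:
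\[
\begin{array}{c|cc}
 & S=s_0 & S=s_1\\ \hline
D=1 & 0.8 & 0.7\\
D=0 & 0.1 & 0.2
\end{array}
\]
In period 1, Theorem~\ref{thm:main} allows the mean of $G_0$ to be any point of $[0,0.7]\cup[0.8,1]$ in arm 1, and any point of $[0,0.1]\cup[0.2,1]$ in arm 0. Under Assumption~\ref{ass:strata}, $ATT_{\varepsilon=0}$ is the difference of these means. Treating the arms separately therefore gives $[-1,1]$.

In Proposition~\ref{prop:sharp}, we have $I=[-1,8]$, $\delta(v)=0.7-0.2v$, and $v_0\in[-1,0]\cup[1,8]$. The sharp set for $ATT_{\varepsilon=0}$ is the strictly smaller set $[-0.9,0.5]\cup[0.7,0.9]$. It becomes $[0.7,0.9]$ if $s_0$ is known to be the more accurate source.

\section{Conclusion}\label{sec:concl}

Under exogeneity and relevance of the data source, the latent and observed outcome distributions in each arm lie on one line. The rescaled misclassification indicator is the coordinate on that line, and DK's identification formulas are its two values and its conditional mean. Using a common coordinate for both arms can narrow the bounds on treatment effects. Sharp bounds with panel data, and inference on the set in Proposition~\ref{prop:sharp}, are left for future work.

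\begin{thebibliography}{99}

\bibitem[Augustin et~al.(2025)]{AGL}
Augustin, C., D. Gutknecht, and C. Liu (2025). Staggered adoption DiD designs with misclassification and anticipation. arXiv:2507.20415.

\bibitem[de~Chaisemartin and D'Haultf{\oe}uille(2018)]{dCDH}
de Chaisemartin, C. and X. D'Haultf{\oe}uille (2018). Fuzzy differences-in-differences. \emph{Review of Economic Studies} 85(2), 999--1028.

\bibitem[Denteh and K\'edagni(2022)]{DK}
Denteh, A. and D. K\'edagni (2022). Misclassification in difference-in-differences models. arXiv:2207.11890, revised 2026.

\bibitem[Henry et~al.(2014)]{HKS}
Henry, M., Y. Kitamura, and B. Salani\'e (2014). Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics} 5(1), 123--144.

\bibitem[Jochmans et~al.(2017)]{JHS}
Jochmans, K., M. Henry, and B. Salani\'e (2017). Inference on two-component mixtures under tail restrictions. \emph{Econometric Theory} 33(3), 610--635.

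\bibitem[K\'edagni(2023)]{Kedagni}
K\'edagni, D. (2023). Identifying treatment effects in the presence of confounded types. \emph{Journal of Econometrics} 234(2), 479--511.

\bibitem[Negi and Negi(2022)]{NN}
Negi, A. and D. S. Negi (2022). Difference-in-differences with a misclassified treatment. arXiv:2208.02412.

\bibitem[Newey and Powell(2003)]{NP}
Newey, W. K. and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71(5), 1565--1578.

\end{thebibliography}

\appendix

\section{Proofs of the results}

\subsection{Proof of Proposition \ref{prop:did}}

No anticipation gives $Y_1-Y_0=Y_1(0)-Y_0(0)+D^*(Y_1(1)-Y_1(0))$. The treated units in arm $d$ form the event $\{D=d,\varepsilon=1-d\}=\{D^*=1,\varepsilon=1-d\}$. Hence
\[
\E[Y_1-Y_0\mid D=d]=\E[Y_1(0)-Y_0(0)\mid D=d]+ATT_{\varepsilon=1-d}\,\Pp(\varepsilon=1-d\mid D=d).
\]
Subtract the case $d=0$ from the case $d=1$. The first terms cancel by Assumption~\ref{ass:pt}. \qed

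\subsection{Proof of Lemma \ref{lem:key}}

For a Borel set $A$, conditional independence makes
\[
R\equiv\Pp(X\in A\mid\varepsilon,S)-(1-V)F_{s_0}(A)-VF_{s_1}(A)
\]
a function of the binary variable $\varepsilon$ alone, so $R=a+b\varepsilon$ for some constants $a,b$. Since $\E[V\mid S=s_j]=j$ for $j=0,1$, we have $\E[R\mid S=s_j]=F_{s_j}(A)-F_{s_j}(A)=0$. Thus $x\mapsto a+bx$ has the two distinct roots $e(s_0)$ and $e(s_1)$, and $R=0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

The pair $(Y_t,D)$ is a function of $(Y_t(0),Y_t(1),D^*,\varepsilon)$. Assumption~\ref{ass:exo} therefore gives $(Y_t,D)\indep S\mid\varepsilon$, and hence $Y_t\indep S\mid(\varepsilon,D)$. By Lemma~\ref{lem:key} under $\Pp(\cdot\mid D=d)$,
\[
\Pp(Y_t\in\cdot\mid D=d,\varepsilon,S)=L(\theta\varepsilon-\eta).
\]
On $\{\varepsilon=\ell\}$, the condition $D=d$ means $D^*=|d-\ell|$, so setting $\varepsilon=0$ and $\varepsilon=1$ gives $G_0$ and $G_1$. Averaging given $(D=d,S=s)$ gives $F_s=L(\Lambda(s))$. The rest of (i) is read from the definitions of $\Lambda$ and $L$.

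Every $L(v)$ has total mass one. Thus \eqref{eq:c1}--\eqref{eq:c3} say exactly that \eqref{eq:id} defines two probability distributions and weights in $[0,1]$. This proves (ii). It also proves (iii), because $L$ is affine:
\[
(1-\alpha'(s))L(-\eta')+\alpha'(s)L(\theta'-\eta')=L(\theta'\alpha'(s)-\eta')=L(\Lambda(s))=F_s.
\]
\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

We first show that the true triple has the form \eqref{eq:triple}. As in Appendix~\ref{app:thm}, $(Y_t,D)\indep S\mid\varepsilon$. Let $e(s)=\Pp(\varepsilon=1\mid S=s)$. Then $e(s_0)\neq e(s_1)$, since otherwise $P_{t,s_0}=P_{t,s_1}$ in both periods. Apply Lemma~\ref{lem:key} to $X=(Y_t,D)$. The variable $V$ does not depend on $t$; let $v_\ell$ be its value at $\varepsilon=\ell$.

The distribution of $(Y_t,D)$ given $\varepsilon=\ell$ is $M_t(v_\ell)$, and Assumption~\ref{ass:rel} gives $0<\pi(v_\ell)<1$. Hence $v_\ell\in I$. Averaging gives $P_{t,s}=M_t(\lambda(s))$ with $\lambda(s)=\E[V\mid S=s]$, which lies between $v_0$ and $v_1$. This number is unique because $M_t$ is injective for some $t$.

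Under $\Pp(\cdot\mid\varepsilon=\ell)$, Assumption~\ref{ass:strata} gives Assumption~\ref{ass:pt}. Proposition~\ref{prop:did} then yields $\delta(v_0)=ATT_{\varepsilon=0}$ and $\delta(v_1)=-ATT_{\varepsilon=1}$. Next, $\E[\lambda(S)]=\E[V]$ gives $\bar e=\Pp(\varepsilon=1)$. Therefore
\[
\Pp(D^*=1,\varepsilon=1)=\bar e\,(1-\pi(v_1)),\qquad \Pp(D^*=1,\varepsilon=0)=(1-\bar e)\,\pi(v_0),
\]
which gives the formula for $p$.

Conversely, take any $v_0,v_1$ as in the statement. They are distinct because $\lambda(s_0)=0$ and $\lambda(s_1)=1$. Draw $S$ from its observed distribution. Given $S=s$, let $\varepsilon=1$ with probability
\[
e(s)=\frac{\lambda(s)-v_0}{v_1-v_0}\in[0,1].
\]
Given $(S,\varepsilon)$, let $D=1$ with probability $\pi(v_\varepsilon)$. Given $(S,\varepsilon,D)$, draw $Y_0$ and $Y_1$ independently from their conditional distributions given $D$ under $M_0(v_\varepsilon)$ and $M_1(v_\varepsilon)$. The distribution of $(Y_t,D)$ given $S=s$ is
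\[
(1-e(s))M_t(v_0)+e(s)M_t(v_1)=M_t(\lambda(s))=P_{t,s},
\]
so the data are reproduced. Each cell $\{D=d,\varepsilon=\ell\}$ has positive probability, since $e$ is not constant and $0<\pi(v_\ell)<1$.

Set $D^*=|D-\varepsilon|$ and $c_\ell=\E[Y_1-Y_0\mid\varepsilon=\ell,D^*=0]$, and define
\[
Y_0(0)=Y_0(1)=Y_0,\qquad Y_1(1)=Y_1,\qquad Y_1(0)=(1-D^*)Y_1+D^*(Y_0+c_\varepsilon).
\]
Model \eqref{eq:model} holds. Assumption~\ref{ass:strata} holds because both mean trends in stratum $\ell$ equal $c_\ell$. Use these same potential outcomes and true treatment for every externally set source. They are functions of $(Y_0,Y_1,D,\varepsilon)$, which is independent of $S$ given $\varepsilon$, so Assumption~\ref{ass:exo} holds. Finally, with $q_\ell=\Pp(D=d\mid\varepsilon=\ell)>0$,
\[
\alpha^d(s)=\frac{e(s)q_1}{e(s)q_1+(1-e(s))q_0}
\]
is strictly increasing in $e(s)$, so Assumption~\ref{ass:rel} holds. In this model the variable $V$ of Lemma~\ref{lem:key} equals $v_\varepsilon$. By the first part of the proof, its triple is \eqref{eq:triple}. \qed

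\end{document}
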